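# Near-Optimal Non-Monetary Rate Control With Achievable Delay Allocations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selfish clients choose their request rates at a shared server, which can steer them only through delay. The allocation rule of Zhao, Ray, and Hou is efficient when the delay function is a polynomial and no client is assigned an unachievable delay, and it is enforced only in heavy traffic. This paper removes all three restrictions at the price of an arbitrarily small loss. We retain the assumptions that utilities are concave, that rates have a known positive lower bound, and that the optimal load has a known bound below capacity. For every $\varepsilon>0$, we give a continuous rule that depends only on the rates and is enforced exactly at every stable load, by FIFO service followed by a holding time. A pure Nash equilibrium always exists. Every pure or mixed Nash equilibrium attains the optimal total net utility up to $\varepsilon$, holding times included. So does every correlated equilibrium whose load stays below a prescribed bound. Some loss is unavoidable when the minimum rate is small. We also give a convergent best-response protocol and, for the M/M/1 queue with at least three clients, a work-conserving rule with the same guarantee for pure equilibria. The rules require very fine control of rates.**

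***Index Terms*—Rate control, non-monetary mechanism, cost allocation, price of anarchy, correlated equilibrium.**

## I. Introduction

A client that sends more requests to an access point slows down everyone else. Prices can correct this externality, but many networks cannot collect payments. Zhao, Ray, and Hou [1] proposed charging clients in delay. Their main theorem gives a delay allocation rule whose only Nash equilibrium maximizes the total net utility.

Unlike money, delay cannot be negative. The rule of [1] may assign a negative or otherwise unachievable delay to a client whose rate is small relative to the others. Such clients are called VIP in [1], and efficient allocation in their presence is left open there. The rule also replaces the true delay function by a polynomial, and its scheduler is proved accurate only in heavy traffic. Classical disciplines avoid these difficulties but can lose almost all of the optimal net utility.

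In this paper we show that achievable delays suffice to come arbitrarily close to the optimum. Each client receives an *allowance*. It pays the FIFO delay, plus the externality caused by its traffic above the allowance. Incentives are correct if the allowance is below the client's rate, and little is wasted if it is only slightly below. The server does not know where to put the allowance, so it lets a neighboring client forecast it. The forecast is read from the low-order digits of the neighbor's own rate, and no message is needed.

Our contributions are as follows. They assume concave utilities, a known minimum rate, and a known bound below capacity on the optimal load.

1) We give a rule for the exact delay function under which a pure Nash equilibrium exists and all Nash equilibria, pure or mixed, lose at most $\varepsilon$. The bound extends to correlated equilibria with load below a prescribed bound (Theorem 1). For a small minimum rate, no achievable rule can guarantee a pure equilibrium with zero loss (Proposition 1).

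2) We give a scheduling policy that enforces the rule exactly at every stable load, so there are no VIP clients (Theorem 2).

3) We show that round-robin best responses, subject to a cap on the load, stop at an approximate equilibrium that loses at most $\varepsilon$ (Theorem 3).

4) For the M/M/1 queue with at least three clients, we obtain the guarantee for pure equilibria with a work-conserving rule (Theorem 4).

Section II discusses earlier work and Section III sets up the model. Sections IV, V, and VI treat allocation, scheduling, and rate control. Section VII gives the work-conserving rule, and Section VIII concludes.

## II. Related Work

The closest work is [1], which builds on Groves [2] and on Ray and Goldmanis [3]. Moulin [4] characterized the cost sharing rules with efficient equilibrium demands and showed that they can balance the budget only for polynomial costs. His almost balanced rule for other costs may pay subsidies, which a queue cannot do. Shenker [5] showed that no discipline in his M/M/1 model guarantees efficiency. Our Proposition 1 is a simple variant of these impossibility results.

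The known guarantees for the classical achievable rules vanish as the number $N$ of clients grows. For quadratic cost, Moulin [6] showed that serial cost sharing [7], or Fair Share, guarantees a fraction $\Theta(1/\log N)$ of the optimum. Average and incremental cost sharing guarantee $\Theta(1/N)$. See also [8], [9]. Egozcue [10] recently proved that the serial guarantee is no better for any convex marginal cost. These papers allow zero rates and place no bound on the optimal load. We work in the model of [1] and do not settle the optimal mechanism problem of [6] in its unrestricted form.

Gai, Liu, and Krishnamachari [11] approach the optimum by dropping packets, for a parametric family of utilities. Lin *et al.* [12] obtain individual utility guarantees without money in a different model, where agents report on randomly arriving jobs. With explicit messages, efficient outcomes for a shared technology can be implemented in Nash equilibrium [13]. Our clients choose nothing but a rate.

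We borrow several tools. Letting neighbors on a ring set each other's terms is familiar from Walker [14]. That one real number can carry several messages is known from the theory of message spaces [15]. Forecasts are scored by the quantile loss [16], and equilibrium existence uses a potential [17]. Our treatment of correlated equilibria adapts Neyman's argument for concave potential games [18], although our game is neither concave nor a potential game. Section VII uses a continuous version of the modulo game [19].

## III. System Model for Delay Allocation

There are $N\ge2$ clients, indexed modulo $N$, and the service rate is normalized to $1$. Client $i$ chooses a rate $\lambda_i\ge a$, where $a>0$ is known. Put $\Lambda=\sum_i\lambda_i$, $\Lambda_{-i}=\Lambda-\lambda_i$, and
$$\mathcal D=\{\boldsymbol\lambda:\ \lambda_i\ge a\ \ \forall i,\ \ \Lambda<1\}.$$

Under FIFO every client has mean delay $C(\Lambda)$, and the total disutility is $\Gamma(\Lambda)=\Lambda C(\Lambda)$. We assume that $C$ is nonnegative, nondecreasing, and twice continuously differentiable on $[0,1)$, that $C(\Lambda)\to\infty$ as $\Lambda\to1$, and that $\Gamma$ is strictly convex. Every M/G/1 queue with finite service time variance qualifies.

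Client $i$ has a private utility $U_i$ that is differentiable, nondecreasing, and concave on $[a,1]$. Let
$$W(\boldsymbol\lambda)=\sum_iU_i(\lambda_i)-\Gamma(\Lambda).$$
As in [1], the server knows a number $\Lambda_0\in(Na,1)$ that bounds the optimal load. We call the utilities *admissible* if $W$ has a maximizer $\boldsymbol\lambda^*$ on $\mathcal D$ with $\Lambda^*\le\Lambda_0$, and we write $W^*=W(\boldsymbol\lambda^*)$. Optimality implies
$$U_i'(\lambda_i^*)\le\Gamma'(\Lambda^*)\le\Gamma'(\Lambda_0).\tag{1}$$

An allocation rule assigns mean delays $D_i(\boldsymbol\lambda)$, or equivalently disutilities $g_i=\lambda_iD_i$. It must be chosen without knowledge of the utilities. The net utility of client $i$ is $u_i=U_i(\lambda_i)-g_i$, and it is $-\infty$ if the queue is overloaded. A rule is *achievable* if, at every $\boldsymbol\lambda\in\mathcal D$, some policy produces exactly these delays. As in [1], the server may delay requests deliberately. Any achievable rule has $g_i\ge0$ and $\sum_ig_i\ge\Gamma(\Lambda)$.

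*Definition 1:* A *correlated equilibrium* is a distribution on $\mathcal D$, with finite expected net utilities, under which no client gains in expectation by replacing $\lambda_i$ with a measurable function of $\lambda_i$. It is a *Nash equilibrium* if it is a product distribution, and *pure* if it is a point mass. Its *loss* is $W^*-\mathbb E\sum_iu_i$.

The loss includes all deliberately added delay.

We fix some constants that do not depend on the utilities. Since $\Gamma'(\Lambda)\to\infty$, we can choose $\Lambda_1\in(\Lambda_0,1)$ with
$$a\Gamma'(\Lambda_1)\ge\Gamma'(\Lambda_0)+1.\tag{2}$$
Choose any $\bar\Lambda\in(\Lambda_1,1)$, as close to capacity as desired, and put
$$\mathcal S=\{\boldsymbol\lambda\in\mathcal D:\Lambda\le\bar\Lambda\},\qquad w=\tfrac12\min\{\bar\Lambda-\Lambda_1,\,1-\bar\Lambda\}.$$
Let $L\ge1$ be an upper bound for $\Gamma'$ and $\Gamma''$ on $[0,\bar\Lambda+w]$.

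## IV. Near-Efficient Delay Allocation

We first explain why some loss must be accepted. By strict convexity, the hypothesis of the next proposition holds for all sufficiently small $a$.

*Proposition 1:* Suppose that $N[\Gamma(\Lambda_0)-\Gamma(\Lambda_0-\Lambda_0/N+a)]>\Gamma(\Lambda_0)$. Then no achievable rule has a pure equilibrium with zero loss for all admissible utilities.

*Proof:* Suppose that one does. Fix $\boldsymbol\lambda\in\mathcal D$ with $\Lambda\le\Lambda_0$, and take $U_i(y)=\Gamma'(\Lambda)y-\eta(y-\lambda_i)^2$ for small $\eta>0$. These utilities are admissible, and $\boldsymbol\lambda$ is the unique maximizer of $W$. Hence $\boldsymbol\lambda$ is an equilibrium and $\sum_ig_i(\boldsymbol\lambda)=\Gamma(\Lambda)$. Letting $\eta\to0$ in the equilibrium condition gives
$$g_i(y,\lambda_{-i})\ge g_i(\boldsymbol\lambda)+\Gamma'(\Lambda)(y-\lambda_i)$$
for every feasible $y$. Apply this at the successive points of a partition of $[a,\lambda_i]$, add the inequalities, and refine the partition. Since $g_i(a,\lambda_{-i})\ge0$, we obtain $g_i(\boldsymbol\lambda)\ge\Gamma(\Lambda)-\Gamma(\Lambda_{-i}+a)$. Summing at $\lambda_1=\dots=\lambda_N=\Lambda_0/N$ contradicts the hypothesis. ∎

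### A. The Rule

Given $\varepsilon\in(0,1]$, set
$$\theta=\min\Big\{\frac a2,\ w,\ \frac{\varepsilon}{5NL}\Big\},\qquad \alpha=\theta^8,\quad\beta=\theta^{12},\quad h=\theta^{19},\quad\rho=\theta^{27}.$$
We will use $L\theta\le1/5$ and $N\theta<1/2$ repeatedly. The *allowance* and the *excess* of client $i$ are
$$x_i=\sin^2(\pi\lambda_{i-1}/h),\qquad e_i=\lambda_i-x_i.$$
Thus client $i-1$ can give $x_i$ any value in $[0,1]$ by raising its rate by at most $h$. It can also change its rate by exactly $h$ without affecting $x_i$. Allowances are scored by
$$\ell(e)=\alpha(\theta-e)^++\beta(e-\theta)^+,$$
which favors an excess of $\theta$ and mainly penalizes allowances that are too high. Our rule is
$$g_i=\Gamma(\Lambda)-R_i+\theta\lambda_i^2+\ell(e_i)+\ell(e_{i+1}),\qquad R_i=\Lambda_{-i}\,C\big(\Lambda_{-i}+\min\{\lambda_i,x_i\}\big).\tag{3}$$
Equivalently, $g_i=\lambda_iC(\Lambda)+b_i$, where
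$$b_i=\Lambda_{-i}\big[C(\Lambda)-C(\Lambda-e_i^+)\big]+\theta\lambda_i^2+\ell(e_i)+\ell(e_{i+1})\ \ge0.\tag{4}$$

When $e_i\ge0$, raising $\lambda_i$ does not change $R_i$, so the client faces the marginal social cost as in [1]. The quadratic term makes equilibrium rates predictable, which lets the neighbor forecast them.

**Theorem 1:** *The rule (3) is continuous and achievable. For all admissible utilities:*

1) *a pure Nash equilibrium exists;*
2) *every Nash equilibrium, pure or mixed, has loss at most $\varepsilon$;*
3) *every correlated equilibrium supported on $\mathcal S$ has loss at most $\varepsilon$.*

### B. Proof of Efficiency

Define
$$F=W-\theta\|\boldsymbol\lambda\|^2,\qquad\Psi=F-\sum_j\ell(e_j).$$
Changing $\lambda_i$ affects only the excesses $e_i$ and $e_{i+1}$. So, with $\Delta$ denoting the change caused by a unilateral move of client $i$,
$$\Delta u_i=\Delta\Psi+\Delta R_i.\tag{5}$$
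Write $\lceil y\rceil_h$ for the least multiple of $h$ that is at least $y$.

*Lemma 1:* Regard $R_i$, $u_i$, and $\Psi$ as functions of $\lambda_i$.

(a) $R_i$ is nondecreasing, and it is constant for $\lambda_i\ge x_i$. On $\mathcal S$ it is $L$-Lipschitz, and the first term of (4) is at most $Le_i^+$.

(b) For feasible rates $y<y'<y''$,
$$u_i(y')\ge\min\{u_i(y),u_i(y'')\}+\theta(y'-y)(y''-y')-2\alpha.$$
The same holds for the expected net utility against a fixed distribution of $\lambda_{-i}$.

(c) If $\boldsymbol\lambda\in\mathcal S$ and $\lambda_i$ is raised by at most $h$, then both $\Delta u_i$ and $\Delta\Psi$ are at least $-2Lh-\Delta\ell(e_{i+1})$. If moreover $e_{i+1}<0$, then raising $\lambda_i$ to $\lceil\lambda_i\rceil_h$ increases both by more than $\rho$.

(d) If $\Lambda\ge\Lambda_1+h$ and $\lambda_i\ge\lambda_i^*+h$, then lowering $\lambda_i$ by $h$ increases both $u_i$ and $\Psi$ by at least $h/2$. Such a client exists whenever $\Lambda\ge\Lambda_1+Nh$.

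*Proof:* See Appendix A. ∎

Call a distribution on $\mathcal S$ *locally stable* if no client can gain more than $\rho$ in expectation by replacing $\lambda_i$ with a possibly randomized function of $\lambda_i$ that is at least $a$ and within $h$ of $\lambda_i$. Every correlated equilibrium supported on $\mathcal S$ is locally stable.

*Lemma 2:* Every locally stable distribution has loss at most $\varepsilon$.

*Proof:* Let $\boldsymbol\lambda^\circ$ maximize $F$ on $\mathcal S$, and put
$$\gamma=F(\boldsymbol\lambda^\circ)-\mathbb EF(\boldsymbol\lambda),\qquad V_i=\mathbb E(\lambda_i-\lambda_i^\circ)^2,\qquad V=\sum_iV_i.$$
Strong concavity of $F$ gives $\theta V\le\gamma$.

Let $\xi:[0,1]\to[0,1]$ be measurable. Client $i-1$ can move to the least rate $y\ge\lambda_{i-1}$ with $\sin^2(\pi y/h)=\xi(x_i)$. By Lemma 1(c) and $\rho\le Lh$,
$$\mathbb E\,\ell(e_i)\le\mathbb E\,\ell\big(\lambda_i-\xi(x_i)\big)+3Lh.\tag{6}$$
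We will also use the inequality $(s-c)^+\le s^2/(4c)$, valid for $c>0$.

*Step 1: Harmful allowances are rare.* Let $A_i$ be the event that $\lambda_i>\lambda_i^\circ$ and $e_i<h$. Take $\xi(x)=\min\{x,\lambda_i^\circ-\theta/2\}$. Put $m=x_i+\theta$ and $m_0=\lambda_i^\circ+\theta/2$. Then $\ell(e_i)=\alpha(m-\lambda_i)^++\beta(\lambda_i-m)^+$, and applying $\xi$ replaces $m$ by $\min\{m,m_0\}$. Hence
$$\ell(e_i)-\ell\big(\lambda_i-\xi(x_i)\big)\ge\alpha\big(m-\max\{m_0,\lambda_i\}\big)^+-\beta(\lambda_i-m_0)^+.$$
On $A_i$ we have $m>\lambda_i+\theta-h$, so $m-\max\{m_0,\lambda_i\}\ge\theta/4$. Also, $\mathbb E(\lambda_i-m_0)^+\le V_i/(2\theta)$. Therefore (6) yields
$$\frac{\alpha\theta}4\,\mathbb P(A_i)\le\frac{\beta V_i}{2\theta}+3Lh,\qquad\text{that is,}\qquad\mathbb P(A_i)\le2\theta^2V_i+12L\theta^{10}.\tag{7}$$

*Step 2: Rates are nearly optimal.* Let $\hat\lambda_i$ be the least point of $\lambda_i+h\mathbb Z$ that is at least $\lambda_i^\circ$. Put $d_i=\hat\lambda_i-\lambda_i$, so that $|d_i|<1$. Let client $i$ move by $h$ toward $\hat\lambda_i$ with probability $|d_i|$, and otherwise stay. This move is feasible and leaves $e_{i+1}$ unchanged.

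Put $f=\Gamma(\Lambda)+\theta\|\boldsymbol\lambda\|^2$. In the relevant range, $\partial_if$ and $\partial_i^2f$ lie in $[0,2L]$. Conditionally on $\boldsymbol\lambda$, the expected changes, divided by $h$, are bounded as follows.

- For $U_i$, the change is at least $U_i(\hat\lambda_i)-U_i(\lambda_i)\ge U_i(\lambda_i^\circ)-U_i(\lambda_i)$, by concavity and monotonicity.
- For $f$, it is at most $d_i\partial_if+Lh\le(\lambda_i^\circ-\lambda_i)\partial_if+3Lh$.
- For $\ell(e_i)$, it is at most $\alpha$.
- For $R_i$, it is at least $-L\mathbf 1_{A_i}$. Indeed, by Lemma 1(a), $R_i$ can fall only in a downward move with $e_i<h$. Downward moves occur only when $\lambda_i>\lambda_i^\circ$.

Since $\rho/h=\alpha$, local stability gives
$$\mathbb E\big[U_i(\lambda_i^\circ)-U_i(\lambda_i)-(\lambda_i^\circ-\lambda_i)\partial_if\big]\le2\alpha+3Lh+L\,\mathbb P(A_i).$$
By convexity of $f$, the left sides sum to at least $\gamma$. Using (7), $\theta V\le\gamma$, and $L\theta\le1/5$, we get
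$$\gamma\le N\big(2\alpha+3Lh+12L^2\theta^{10}\big)+2L\theta^2V\le3N\alpha+\tfrac25\gamma.$$
Thus
$$\gamma\le5N\theta^8,\qquad V\le5N\theta^7.\tag{8}$$

*Step 3: Little delay is added.* Take $\xi\equiv\lambda_i^\circ-2\theta$, which is nonnegative because $a\ge2\theta$. With $s=\lambda_i-\lambda_i^\circ$,
$$\ell(s+2\theta)\le\alpha(-s-\theta)^++\beta\big(2\theta+(s-\theta)^+\big)\le\frac{\alpha s^2}{2\theta}+2\beta\theta.$$
By (6) and (8),
$$\sum_i\mathbb E\,\ell(e_i)\le\tfrac52N\theta^{14}+2N\theta^{13}+3NL\theta^{19}\le3N\theta^{13}.$$
Since $e^+\le\theta+\ell(e)/\beta$, it follows that $\sum_i\mathbb Ee_i^+\le4N\theta$.

Finally, (4) and Lemma 1(a) give $\sum_iu_i\ge F-L\sum_ie_i^+-2\sum_i\ell(e_i)$. Also, $F(\boldsymbol\lambda^\circ)\ge F(\boldsymbol\lambda^*)\ge W^*-\theta$. The loss is therefore at most
$$\theta+5N\theta^8+4NL\theta+6N\theta^{13}\le5NL\theta\le\varepsilon.\qquad∎$$

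*Proof of Theorem 1:* Continuity is clear, and achievability is Theorem 2 below. Part 3 follows from Lemma 2.

For part 1, let $\boldsymbol\lambda$ maximize $\Psi$ on the compact set $\mathcal S$. Since $\bar\Lambda\ge\Lambda_1+Nh$, repeated use of Lemma 1(d) carries any point of $\mathcal D$ into $\mathcal S$ without decreasing $\Psi$. So $\boldsymbol\lambda$ maximizes $\Psi$ on all of $\mathcal D$. By Lemma 1(c), $e_i\ge0$ for every $i$. Then Lemma 1(a) gives $\Delta R_i\le0$ for every unilateral move, and (5) gives $\Delta u_i\le\Delta\Psi\le0$.

For part 2, it suffices to show that a Nash equilibrium is supported on $\mathcal S$. Let $y<y''$ be two best responses of client $i$. Lemma 1(b), applied at their midpoint, gives $\theta(y''-y)^2/4\le2\alpha$, and hence $y''-y\le\theta^2$. So there are numbers $l_i$ such that $l_i\le\lambda_i\le l_i+\theta^2$ almost surely. If $\mathbb P(\Lambda>\bar\Lambda)>0$, then
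$$\sum_il_i\ge\bar\Lambda-N\theta^2\ge\Lambda_1+Nh,$$
and some $i$ has $l_i\ge\lambda_i^*+h$. By Lemma 1(d), this client gains almost surely by lowering its rate by $h$, a contradiction. ∎

Evaluating (3) for all clients takes $O(N)$ operations and function evaluations. The rule of [1] takes $O(N^m)$ for a cost polynomial of degree $m$.

*Remark (relative loss):* Suppose that each $U_i$ is concave on $[0,1]$ with $U_i(0)=0$, and that $\lambda_i^*>a$ for all $i$. Then
$$W^*\ge\Lambda^*\Gamma'(\Lambda^*)-\Gamma(\Lambda^*)\ge Na\Gamma'(Na)-\Gamma(Na)>0.$$
On this class, Theorem 1 therefore guarantees any desired fraction below $1$ of the optimum.

*Remark (comparison with Fair Share):* Consider the M/M/1 queue with $a=N^{-2}$ and $\Lambda_0=1-N^{-3/2}$. Let $U_N(y)=N^3y$, and let $U_i(y)=N^2y$ for $i<N$. Then $W^*=(1-o(1))N^3$. Under Fair Share the marginal disutility of client $i$ is $\Gamma'(\sum_j\min\{\lambda_i,\lambda_j\})$. In equilibrium, $\lambda_i=(N-1)/N^2$ for $i<N$ and $\lambda_N\le2/N$, so the total net utility is at most $3N^2$. Rule (3) obtains at least $W^*-\varepsilon$.

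## V. Exact Delay Scheduling

Rule (3) never asks for less than the FIFO delay, so it is easy to enforce.

*Definition 2 (FIFO-Hold):* Requests are served in order of arrival. After service, each request of client $i$ waits in an output buffer for time $b_i(\boldsymbol\lambda)/\lambda_i$ and is then released.

**Theorem 2:** *At every $\boldsymbol\lambda\in\mathcal D$, FIFO-Hold gives client $i$ mean delay exactly $g_i/\lambda_i$. In the equilibria covered by Theorem 1, the expected number of requests in the output buffer is at most $\varepsilon$.*

*Proof:* The holding times are nonnegative by (4), and holding does not affect the service queue. So the mean delay is $C(\Lambda)+b_i/\lambda_i=g_i/\lambda_i$. By Little's law, the buffer contains $\sum_ib_i=W-\sum_iu_i$ requests on average. The expectation of this quantity is at most the loss, because $W\le W^*$. ∎

## VI. Distributed Rate Control Protocol

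The game need not be a potential game, because of the term $\Delta R_i$ in (5). However, a client that has just optimized leaves its successor with a nonnegative excess. This makes the ring order a suitable order for updates. As in [1], we assume that delays settle between updates and that updates respect a cap on the load.

> *Protocol 1:* Start with $\lambda_i=a$ for all $i$, and give turns to clients $1,2,\dots,N,1,\dots$
>
> **Server,** on the turn of client $i$: send $\Lambda_{-i}$, $x_i$, $\lambda_{i+1}$, and the largest multiple $\hat y_i$ of $h$ such that $\hat y_i+\sum_{j\ne i}\lceil\lambda_j\rceil_h\le\bar\Lambda$.
>
> **Client $i$:** if some rate in $[a,\hat y_i]$ improves $u_i$ by more than $\rho$, move to a maximizer of $u_i$ on that interval.
>
> Stop after $N$ consecutive turns without a move.

**Theorem 3:** *For all admissible utilities, Protocol 1 stops after at most $1+(W^*-W(a,\dots,a)+L+1)/\rho$ moves. At the final rates the loss is at most $\varepsilon$, and no client can gain more than $\rho$ by any deviation, including one above its cap.*

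*Proof:* See Appendix B. ∎

## VII. Work-Conserving Delay Allocation

The rule of [1] satisfies $\sum_ig_i=\Gamma(\Lambda)$ at every profile. We now recover this property for the M/M/1 queue, where $C(\Lambda)=1/(1-\Lambda)$ and $C'=\Gamma'\ge1$.

Write $g(T)$ and $\lambda(T)$ for sums over a set $T$ of clients. We use the theorem of Coffman and Mitrani [20]: a vector $\boldsymbol g$ is achieved by a work-conserving preemptive policy if and only if
$$\sum_ig_i=\Gamma(\Lambda),\qquad g(T)\ge\Gamma(\lambda(T))\quad\text{for all }T.\tag{9}$$
Such a vector can be realized by drawing a priority order at random for each busy period.

**Theorem 4:** *Consider the M/M/1 queue with $N\ge3$. For every $\varepsilon>0$ there is a continuous rule that satisfies (9) on $\mathcal D$ and has the following property. For all admissible utilities, a pure Nash equilibrium exists, and every pure Nash equilibrium has loss at most $\varepsilon$.*

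*Proof:* See Appendix C. ∎

The construction imposes marginal cost pricing near finitely many profiles and uses a small zero-sum perturbation to destroy all other pure equilibria. Unlike Theorem 1, it gives no guarantee for mixed or correlated equilibria.

## VIII. Conclusions

With a known minimum rate and a known bound on the optimal load, achievable delays bring selfish clients arbitrarily close to the optimum. This needs neither a polynomial approximation, nor heavy traffic, nor the absence of VIP clients.

Our results concern what is possible in the model, and we make no claim of practicality. Equilibria need not be unique, and a client's disutility need not be monotone or convex in its own rate. The period $h$ and the threshold $\rho$ are polynomial in $\theta$ but very small. It remains open how coarse the control of rates can be, and whether a work-conserving rule can match Theorem 1 for mixed and correlated equilibria.

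## Appendix A: Proof of Lemma 1

(a) The first two claims follow from (3). For $\Lambda_{-i}\le z\le\bar\Lambda$ we have $\Lambda_{-i}C'(z)\le zC'(z)\le\Gamma'(z)\le L$, which gives the other two.

(b) Put $z=\Lambda_{-i}+y$, and let $H(y)=\Gamma(z)-R_i$, evaluated at $\lambda_i=y$. For $y\ge x_i$, $H$ differs from $\Gamma(z)$ by a constant. For $y\le x_i$, we have $H=yC(z)$ and
$$H''=\frac yz\Gamma''(z)+2\Big(1-\frac yz\Big)C'(z)\ge0.$$
At $y=x_i$ the slope jumps by $\Lambda_{-i}C'(z)\ge0$. Hence $H$ is convex. Put $v(y)=U_i(y)-H(y)-\theta y^2$. Since $v+\theta y^2$ is concave,
$$v(y')\ge\min\{v(y),v(y'')\}+\theta(y'-y)(y''-y').$$
Every excess lies in $[a-1,1)$, so $0\le\ell(e_j)\le\alpha$ and $v-2\alpha\le u_i\le v$. This proves (b). Both the concavity and the last two bounds are preserved by expectations.

(c) Neither $U_i$ nor $R_i$ decreases. The terms $\Gamma$, $\theta\lambda_i^2$, and $\ell(e_i)$ increase by at most $(L+2\theta+\beta)h\le2Lh$ in total. This proves the first claim.

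If $e_{i+1}<0$, then $\ell(e_{i+1})\ge\alpha\theta$. After the move $x_{i+1}=0$, and the score becomes $\ell(\lambda_{i+1})\le\beta$. The gain is at least $\theta^9-\theta^{12}-2L\theta^{19}>\rho$.

(d) By (1), $U_i$ falls by at most $h\Gamma'(\Lambda_0)$. The slopes of both $H$ and $\Gamma$ are at least
$$C(z)+yC'(z)\ge\frac yz\Gamma'(z)\ge a\Gamma'(z).$$
By (2), both therefore fall by at least $h(\Gamma'(\Lambda_0)+1)$. The quadratic term falls, $\ell(e_{i+1})$ is unchanged, and $\ell(e_i)$ rises by at most $\alpha h$. The gain is at least $(1-\alpha)h\ge h/2$.

Finally, $\Lambda\ge\Lambda_1+Nh$ implies $\sum_i(\lambda_i-\lambda_i^*)\ge Nh$, so some client has $\lambda_i\ge\lambda_i^*+h$. ∎

## Appendix B: Proof of Theorem 3

The inequality $\sum_j\lceil\lambda_j\rceil_h\le\bar\Lambda$ holds initially and is preserved. Thus $\boldsymbol\lambda\in\mathcal S$ and $\lceil\lambda_i\rceil_h\le\hat y_i$ throughout.

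After the turn of client $i$, no permitted rate improves $u_i$ by more than $\rho$. Lemma 1(c) then gives $e_{i+1}\ge0$. So on every turn but the first, the active client starts with nonnegative excess. By Lemma 1(a) and (5), any move on such a turn has $\Delta\Psi\ge\Delta u_i>\rho$.

Initially $\Psi\ge W(a,\dots,a)-1$. The first turn lowers $\Psi$ by at most $L$, by (5) and Lemma 1(a). Since $\Psi\le W^*$ always, the bound on the number of moves follows.

At the final rates, Lemma 1(d) and $h/2>\rho$ imply $\Lambda<\Lambda_1+Nh$. Hence
$$\hat y_i\ge\bar\Lambda-\Lambda_{-i}-Nh\ge\lambda_i+2w-2Nh\ge\lambda_i+\theta.$$
Suppose that some $y''>\hat y_i$ has $u_i(y'')\ge u_i(\lambda_i)$. By Lemma 1(b), the permitted rate $\lambda_i+\theta/2$ gains at least $\theta^3/4-2\alpha>\rho$, a contradiction. So no deviation gains more than $\rho$, and Lemma 2 bounds the loss. ∎

## Appendix C: Proof of Theorem 4

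Set
$$t=\min\Big\{\frac{a^2}{2L},\ w,\ \frac{\varepsilon}{NL}\Big\},\qquad\delta=\frac{t^2}{10},\qquad r=\frac\delta{NL},\qquad\chi(s)=\min\{1,s/r\}.$$
Then $N\delta\le a^2/2$ and $Nr\le w$.

By compactness and a small perturbation, there is a finite set $Z\subset\mathcal D$ with three properties:

- Each $\boldsymbol z\in Z$ has total $\bar z=\sum_jz_j\le\Lambda_0+Nr$.
- For each $\boldsymbol\lambda\in\mathcal D$ with $\Lambda\le\Lambda_0$, some $\boldsymbol z\in Z$ has $\lambda_j\le z_j\le\lambda_j+r$ for all $j$.
- Distinct points of $Z$ differ in every coordinate.

*Step 1: A base rule.* Extend $C$ by $+\infty$ on $[1,\infty)$. For $\boldsymbol z\in Z$ and a client $i$, define a continuous rule $G^{\boldsymbol z,i}$ by
$$G_j^{\boldsymbol z,i}=\lambda_j\min\Big\{C(\Lambda_{-i}+z_i),\ C(\Lambda)+\frac{a^2}2\Big\}-\frac{2\delta}{N-1}\chi(|\lambda_i-z_i|)\qquad(j\ne i),$$
with client $i$ receiving the remainder of $\Gamma(\Lambda)$.

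Let $T$ be a nonempty proper set of clients. Since $C'\ge1$, we have $\lambda(T)C(s)\ge\Gamma(\lambda(T))+a^2$ whenever $s\ge\lambda(T)+a$. If $i\notin T$, this gives
$$G^{\boldsymbol z,i}(T)\ge\Gamma(\lambda(T))+a^2-2\delta.$$
If $i\in T$, bounding the shares outside $T$ from above gives
$$G^{\boldsymbol z,i}(T)\ge\lambda(T)C(\Lambda)-a^2/2\ge\Gamma(\lambda(T))+a^2/2.$$
In both cases the inequality in (9) has slack at least $a^2/2$.

Consider the lines $\{\lambda_{-i}=z_{-i}\}$. As $N\ge3$, lines through distinct points of $Z$ are disjoint. The $N$ lines through $\boldsymbol z$ meet only at $\boldsymbol z$, where all the rules $G^{\boldsymbol z,i}$ equal the FIFO allocation.

Define $G=G^{\boldsymbol z,i}$ on the corresponding line. Elsewhere, let $G$ be the average of all the $G^{\boldsymbol z,i}$ with weights proportional to $1/\|\lambda_{-i}-z_{-i}\|$. Then $G$ is continuous and has the same slack. Moreover,
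$$G_i(z_i+s,z_{-i})-G_i(\boldsymbol z)\ge\Gamma(\bar z+s)-\Gamma(\bar z)+2\delta\chi(|s|),\tag{10}$$
with equality for $|s|\le t$, because $Lt\le a^2/2$.

By continuity and compactness, there is $\nu>0$ with the following property. Every $\boldsymbol\lambda\in\mathcal D$ within distance $\nu$ of $Z$ lies in $\mathcal S$ and satisfies
$$G_i(\lambda_i+s,\lambda_{-i})-G_i(\boldsymbol\lambda)\le\Gamma(\Lambda+s)-\Gamma(\Lambda)+3\delta\tag{11}$$
for all $i$ and all feasible $s$ with $|s|\le t$.

*Step 2: The perturbation.* Put $\eta=\delta\chi(\nu/2)$. Choose $0=s_0<s_1<\cdots$ tending to $1$, with gaps at most $\nu/4$. Make the sequence so fine that raising $\lambda_i$ alone, with $\Lambda$ staying in one interval $[s_k,s_{k+2}]$, changes $G_i$ by less than $\eta$. This is possible because $G$ is uniformly continuous on compact subsets of $\mathcal D$.

Let $\psi$ be piecewise linear with $\psi(s_k)=2\pi k$. Our rule is
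$$g_i=G_i+\delta\,\chi\big(\operatorname{dist}(\boldsymbol\lambda,Z)\big)\cos\big(\psi(\Lambda)+2\pi i/N\big).$$
The added terms sum to zero, and $N\delta\le a^2/2$. So (9) holds.

*Step 3: Existence.* Choose $\boldsymbol z\in Z$ with $\lambda_j^*\le z_j\le\lambda_j^*+r$ for all $j$. Suppose that client $i$ changes its rate by $s$. By (10), it gains at most
$$W(z_i+s,z_{-i})-W(\boldsymbol z)-\delta\chi(|s|).$$
The difference in $W$ is at most $W^*-W(\boldsymbol z)\le NLr=\delta$. It is also at most $L|s|\le\delta|s|/r$, by (1) if $s>0$ and by $\Gamma'(\bar z)\le L$ if $s<0$. So the gain is nonpositive, and $\boldsymbol z$ is an equilibrium.

*Step 4: Efficiency.* Suppose that $\operatorname{dist}(\boldsymbol\lambda,Z)\ge\nu$. Some client $i$ has a nonnegative cosine. It can raise its rate by at most $\nu/2$, with $\Lambda$ staying in one interval $[s_k,s_{k+2}]$, until its cosine equals $-1$. Its perturbation then falls by at least $\eta$, while $G_i$ rises by less than $\eta$ and $U_i$ does not fall. Hence $\boldsymbol\lambda$ is not an equilibrium.

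Every pure equilibrium therefore satisfies (11). Consider the move by $s=t(\lambda_i^*-\lambda_i)$, which changes the perturbation by at most $2\delta$. Concavity of $U_i$ and the equilibrium condition give
$$t\big[U_i(\lambda_i^*)-U_i(\lambda_i)\big]\le t(\lambda_i^*-\lambda_i)\Gamma'(\Lambda)+Lt^2/2+5\delta.$$
Summing over $i$ and using convexity of $\Gamma$, we obtain
$$W^*-W(\boldsymbol\lambda)\le N(Lt/2+5\delta/t)\le NLt\le\varepsilon.$$
Since the rule is work-conserving, the left side is the loss. ∎
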